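# The Optimal Compression-Induced Error of Scaled Codebooks for High-Dimensional Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Takamatsu and Guestrin store each feature vector as a real scale times a vector of $b$-bit integers, and bound the resulting training error by $O(2^{-b})$. We find how far this can be improved for regularized least squares when the integer grid is replaced by any codebook of the same size. We let the dimension $p$ grow at fixed $b$ and take the worst case over regularizers. Our lower bound holds even if a header of $o(p^2)$ bits adapts the codebook to the data. Table-lookup formats match it in the limit, given $n\gg p^2$ examples and bounded labels with a large enough least-squares residual. The optimal error has a closed form. It decays like $b^{-2}16^{-b}$ if the data may be singular. For condition number $\kappa$ it is exactly zero above $\frac12\log_2S(\kappa)$ bits per value, where $S(\kappa)\sim\kappa/(e\ln\kappa)$ is Specht's ratio. The integer grid needs more than $\frac12\log_2\kappa$ bits.

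**Keywords:** large scale learning, data compression, lower bounds, least squares

## 1. Introduction

A learner that streams its examples from disk runs faster when each example is short and easy to decode. Takamatsu and Guestrin (2014) obtain both properties with Scaled Rounding, which stores a feature vector as one real scale and a vector of small integers. The learner itself is unchanged. They call its additional training loss the *compression-induced error*, and prove a bound of order $2^{-b}$ for $b$ bits per value.

There are three ways to improve this result: analyze the same rounding more sharply, round more cleverly, or replace the integer grid. We determine the limit of all three together for least squares in high dimension. Since a stored data set is meant to be reused, one file must serve all strongly convex regularizers.

The answer is governed by Specht's ratio

$$S(\kappa)=\max_{0\le\theta\le1}\frac{\theta\kappa+1-\theta}{\kappa^\theta}=\frac{(\kappa-1)\,\kappa^{1/(\kappa-1)}}{e\ln\kappa}.\tag{1}$$

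This function increases continuously and strictly from $S(1)=1$ to infinity. For $b>0$ define $K=K(b)$ by $S(K)=4^b$. We show that $K$ is the critical condition number for lossless storage with $b$ bits per value.

We prove the following results. The first three are for fixed $b$ and large $p$.

- We give a closed-form lower bound on the error of every scaled codebook. It holds even when a header of $o(p^2)$ bits selects the codebook. (See Section 4.1)
- We construct formats with linear-time decompression and no header that match this bound in the limit. Their error is exactly zero for condition numbers below $K$. This requires $n\gg p^2$ and bounded labels with a sufficient residual. (See Sections 3 and 4.1)
- For bounded examples and $n\ge p^4$, the zero-error file can also approximate the original features, with relative squared error at most $2S(\kappa)4^{-b}$. (See Section 4.1)
- The integer grid is suboptimal under every rounding rule. It loses a factor of order at least $b^2$ in the error on singular data, and an unbounded number of bits per value in the zero-error threshold. (See Section 4.2)

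These results concern the length of one dense record given to an unchanged learner. They do not bound the total size of a least-squares summary, since a system with unrestricted records could store the normal equations. We treat the scales as exact real numbers and do not count them in $b$.

## 2. Related Work

Zhang et al. (2017) observe that unbiased rounding of features gives biased least-squares gradients. They remove the bias by using two independent roundings in a modified gradient. Zhang, Su and Zou (2025) bound the risk of stochastic gradient descent under given models of quantization noise. We keep the learner fixed and optimize over all codebooks. Maalouf et al. (2019) preserve least squares exactly using Carathéodory's theorem, as we do, but their selected examples have full precision.

The closest earlier result is due to Tropp (2015). A positive definite matrix of condition number $\kappa$ is a positive combination of matrices $uu^T$, where the $u$ are integer vectors with entries $O(\sqrt{p\kappa})$. This amounts to $\frac12\log_2(p\kappa)+O(1)$ bits per value. Tropp also shows that the dependence on $\kappa$ is necessary for bounded integer vectors. Such decompositions go back to finite difference methods (Motzkin and Wasow, 1953; Kocan, 1995). Our rate is optimal over all sets of vectors, and is lower than the full integer grid can achieve. Aubrun and Szarek (2017) and Fawzi (2021) study the size of polyhedral approximations to the set of trace-one positive semidefinite matrices. They use other notions of approximation and bound the order of growth. Corollary 8 gives an exact exponent for our notion.

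Several ingredients of our construction are borrowed. Selecting from a random list at a cost given by relative entropy comes from channel simulation (Harsha et al., 2010), and Havasi et al. (2019) apply it block by block. Sequential rounding along a triangular factorization is the idea of Babai (1986) and Klein (2000). The ratio of the arithmetic to the geometric mean of the eigenvalues is the classical gain of transform coding (Huang and Schultheiss, 1963). Harbuzova et al. (2026) study one codebook that serves all weighted squared-error criteria. Here one fixed table must reproduce first and second moments exactly, and the converse must hold for data-dependent codebooks.

## 3. Table Rounding for Feature Vector Compression

A *$(b,h)$-format* is a list of at most $2^h$ codebooks, each containing at most $2^{bp}$ vectors in $\mathbb R^p$. A *file* names one codebook $\mathcal U$ in its header and stores each example as

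$$\hat x_i=s_iu_i,\qquad s_i\in\mathbb R,\quad u_i\in\mathcal U.$$

The labels are unchanged. The encoder may inspect all features and labels. The rate $b$ includes sign bits and need not be an integer. Scaled Rounding uses $h=0$ and $\mathcal U=\{-N,\dots,N\}^p$. A header of $o(p^2)$ bits can hold, for example, a finite-precision scale or a small learned table for every feature.

Our format splits a vector into blocks of a constant length $\ell$ and uses a table $g_1,\dots,g_M\in\mathbb R^\ell$. Each block has the form $t+g_k$ with $t\in\mathbb Z^\ell$, and is written in three parts:

1. One bit says whether $t=0$.
2. If $t\ne0$, its entries follow in signed unary, using $\|t\|_1+2\ell$ bits.
3. A fixed-length field gives $\lfloor\log_2k\rfloor$, followed by the remaining binary digits of $k$.

The *table codebook* consists of all vectors whose records have at most $bp$ bits. Records are self-delimiting, so there are at most $2^{bp}$ such vectors. If $\ell$ does not divide $p$, we add dummy coordinates that the decoder discards. The table will not depend on $p$, so decompression takes $O(p)$ operations.

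Algorithm 1 draws a vector with a prescribed mean and covariance. Subscripts denote blocks. Lemma 4 supplies the distributions that it needs, and Lemma 5 deals with records that are too long.

> **Algorithm 1** Table Rounding
>
> **Input of Compression**
> A mean $m\in\mathbb R^p$ and a positive definite covariance $C$
>
> **Output of Compression**
> A record $(t_j,k_j)_{j\le p/\ell}$
>
> **Compression**
> Factor $C=ADA^T$, with $A$ block unit lower triangular and $D=\operatorname{diag}(D_j)$
> **for** $j=1$ to $p/\ell$ **do**
> $\quad a_j\leftarrow m_j+\sum_{i<j}A_{ji}\xi_i$
> $\quad t_j\leftarrow0$ if $\|a_j\|^2\le16\ell$, and otherwise the integer vector nearest to $a_j$
> $\quad$Draw $k_j$ so that $g_{k_j}$ has mean $a_j-t_j$ and covariance $D_j$
> $\quad u_j\leftarrow t_j+g_{k_j}$ and $\xi_j\leftarrow u_j-a_j$
> **end for**
>
> **Decompression**
> Given the scale $s$, return $s\,(t_1+g_{k_1},\dots,t_{p/\ell}+g_{k_{p/\ell}})$

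## 4. Theoretical Analysis on Least Squares

We minimize

$$F(w;X,Y)=\frac1{2n}\|Xw-Y\|^2+\psi(w),$$

where $\psi:\mathbb R^p\to\mathbb R$ is $c$-strongly convex and $c>0$. Let $w^*$ and $\hat w^*$ be the minimizers for $X$ and for the stored matrix $\hat X$. For a fixed radius $\beta>0$, the error of a file is

$$\operatorname{Err}(\hat X)=\sup_{\psi:\ \|\hat w^*\|\le\beta}\big[F(\hat w^*;X,Y)-F(w^*;X,Y)\big].$$

Unmarked norms are Euclidean or operator norms. Write

$$\Sigma=X^TX/n,\qquad q=X^TY/n,\qquad\tau=\|Y\|^2/n,$$

and define $\hat\Sigma,\hat q$ in the same way from $\hat X$. Then $\hat\Sigma$ belongs to $\operatorname{cone}(\mathcal U)$, the set of nonnegative combinations of the matrices $uu^T$ with $u\in\mathcal U$.

**Assumptions 1** *For constants $0\le\mu<L$ and $0<\nu<1$, the data set satisfies:*

1. *$\mu I\preceq\Sigma\preceq LI$.*
2. *$|y_i|\le1$ for all $i$, and $\min_w\|Xw-Y\|^2/n=\tau-q^T\Sigma^+q\ge\nu$.*

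Here $\Sigma^+$ is the pseudoinverse. The optimal error is

$$\mathcal E_p=\inf_{(b,h)\text{-formats}}\ \ \sup_{(X,Y)\text{ as in Assumptions 1}}\ \ \inf_{\text{files}}\operatorname{Err}(\hat X).$$

Asymptotic notation refers to $p\to\infty$ unless stated otherwise. Its constants may depend on the fixed parameters, but not on $n$, $p$ or the data.

### 4.1. Optimal Compression-Induced Error

We begin with five lemmas, all proved in the Appendix. The first reduces the error to a matrix norm.

**Lemma 2** *Every file satisfies*

$$\operatorname{Err}(\hat X)\ge\frac{\beta^2}2\big\|(\Sigma+cI)^{-1/2}(\Sigma-\hat\Sigma)\big\|^2,$$

*with equality if $\hat q=q$.*

Say that a matrix $G$ *$\kappa$-separates* a subspace $V$ if $v^TGv>\kappa\,v'^TGv'$ for all unit vectors $v\in V$ and $v'\in V^\perp$. A small codebook separates very few subspaces. The exponent $p^2$ in the next lemma is what lets us allow a header.

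**Lemma 3** *Let $\kappa>K(b)$. There are $\theta\in(0,1)$ and $\gamma>0$ such that the following holds for large $p$. If $|\mathcal U|\le2^{bp}$ and $V$ is a uniformly random subspace of dimension $\lfloor\theta p\rfloor$, then*

$$\Pr\big[\text{some }G\in\operatorname{cone}(\mathcal U)\ \kappa\text{-separates }V\big]\le2^{-\gamma p^2}.$$

For the construction, write the relative entropy of $N(m,C)$ with respect to $N(0,I)$ as

$$\operatorname{KL}(m,C)=\tfrac12\big(\|m\|^2+\operatorname{tr}(C-I)-\ln\det C\big).$$

**Lemma 4** *Fix $\Lambda\ge1$ and $\varepsilon>0$. For all large $\ell$ there is a table $g_1,\dots,g_M\in\mathbb R^\ell$, with $\ln M=O(\ell)$, that has the following property. Whenever $\|m\|^2\le16\ell$ and $\Lambda^{-1}I\preceq C\preceq\Lambda I$, some distribution on*

$$\{g_k:\ln k\le\operatorname{KL}(m,C)+\varepsilon\ell\}$$

*has mean exactly $m$ and covariance exactly $C$.*

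**Lemma 5** *Fix $0<b'<b$ and $\Lambda\ge1$. There is a table whose codebook $\mathcal U$ at rate $b$ has the following property for large $p$. If*

$$\|m\|^2+\operatorname{tr}C=p,\qquad\Lambda^{-1}I\preceq C\preceq\Lambda I,\qquad\det C\ge4^{-b'p},$$

*then some distribution on vectors of $\mathcal U$ of norm $O(\sqrt p)$ has mean $m$ and covariance $C$. In particular, if $\kappa\le\Lambda$ and $S(\kappa)\le4^{b'}$, then $\operatorname{cone}(\mathcal U)$ contains every positive definite matrix of condition number at most $\kappa$.*

The last lemma uses the per-example scales to pass from a conic combination to a finite file with the given labels.

**Lemma 6** *Let $G\in\operatorname{cone}(\mathcal U)$ be positive definite and let $z\in\mathbb R^p$. Suppose that $|y_i|\le1$ and*

$$\sum_iy_i^2\ge z^TG^{-1}z+p(p+1).$$

*Then there are rows $\hat x_i=s_iu_i$ with $u_i\in\mathcal U$ such that $\sum_i\hat x_i\hat x_i^T=G$ and $\sum_iy_i\hat x_i=z$.*

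The main theorem uses the continuous, nonincreasing function

$$\eta(\kappa)=\frac{\max(L-\kappa\mu,\,0)}{\sqrt{L+c}+\kappa\sqrt{\mu+c}}.$$

**Theorem 7** *Fix $b>0$, let $K=K(b)$, and let $h=o(p^2)$.*

*(a) If $n>p$, then $\liminf_p\mathcal E_p\ge\frac12\beta^2\eta(K)^2$.*

*(b) If $n/p^2\to\infty$ and $\nu>\eta(K)\sqrt{L+c}/L$, then*

$$\lim_{p\to\infty}\mathcal E_p=\frac{\beta^2}2\left(\frac{\max(L-K\mu,\,0)}{\sqrt{L+c}+K\sqrt{\mu+c}}\right)^2.\tag{2}$$

*Table formats without a header come arbitrarily close to this limit.*

*(c) If $n/p^2\to\infty$ and $L<K\mu$, then for large $p$ one table format stores every data set satisfying Assumptions 1 with $\hat\Sigma=\Sigma$ and $\hat q=q$. In particular, $\mathcal E_p=0$.*

**Proof** When $\eta=\eta(\kappa)>0$, its definition says

$$L-\eta\sqrt{L+c}=\kappa\big(\mu+\eta\sqrt{\mu+c}\big).\tag{3}$$

(a) Fix $\kappa>K$ and a format. For large $p$ we have $2^{h-\gamma p^2}<1$. Lemma 3 and a union bound give a subspace $V$ that is not $\kappa$-separated by the matrix $\hat\Sigma$ of any file.

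Let $P$ be the orthogonal projection onto $V$, and put $\Sigma=LP+\mu(I-P)$. Take

$$X=Z\Sigma^{1/2},\qquad Z_{ij}=\sqrt2\cos\big(\pi j(i-\tfrac12)/n\big),\qquad Y=(1,\dots,1)^T.$$

Since $n>p$, we have $Z^TZ=nI$ and $Z^TY=0$. Thus Assumptions 1 hold, and moreover $\|x_i\|^2\le2Lp$.

Suppose a file has $\hat\eta:=\|(\Sigma+cI)^{-1/2}(\Sigma-\hat\Sigma)\|<\eta(\kappa)$. For unit vectors $v\in V$ and $v'\in V^\perp$,

$$v^T\hat\Sigma v\ge L-\hat\eta\sqrt{L+c},\qquad v'^T\hat\Sigma v'\le\mu+\hat\eta\sqrt{\mu+c}.$$

By Eq.(3), $\hat\Sigma$ then $\kappa$-separates $V$, a contradiction. Lemma 2 therefore gives error at least $\frac12\beta^2\eta(\kappa)^2$ for every file. Let $\kappa$ decrease to $K$.

(b) Choose $\kappa\in(1,K)$ close enough to $K$ that $\eta=\eta(\kappa)$ satisfies

$$\nu':=\nu-\eta\sqrt{L+c}/L>0.$$

If $\eta=0$, put $T=\Sigma$. Otherwise put $\alpha=\mu+\eta\sqrt{\mu+c}$, and obtain $T$ by clipping the eigenvalues of $\Sigma$ to $[\alpha,\kappa\alpha]$.

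Each eigenvalue $\lambda$ moves by at most $\eta\sqrt{\lambda+c}$. For $\lambda<\alpha$ this follows from $\lambda\ge\mu$. For $\lambda>\kappa\alpha$ it follows from Eq.(3), because $(\lambda-\kappa\alpha)/\sqrt{\lambda+c}$ is increasing. Hence

$$\|(\Sigma+cI)^{-1/2}(\Sigma-T)\|\le\eta.$$

The condition number of $T$ is at most $\kappa$. By Lemma 5, $T$ lies in the cone of a table codebook chosen independently of the data.

Put $\omega=1-\eta\sqrt{L+c}/L\in(0,1]$. The matrices $T$ and $\Sigma$ commute, $T\succeq\omega\Sigma$, and $q$ lies in the range of $\Sigma$. Since $\tau\le1$,

$$\tau-q^TT^{-1}q\ge\tau-\frac{\tau-\nu}\omega=\frac{\nu-(1-\omega)\tau}\omega\ge\nu'.$$

For large $p$ we have $n\nu'\ge p(p+1)$. Lemma 6, with $G=nT$ and $z=nq$, gives a file with $\hat\Sigma=T$ and $\hat q=q$. Its error is at most $\frac12\beta^2\eta(\kappa)^2$ by Lemma 2. Let $\kappa$ increase to $K$.

(c) Apply the construction in (b) with $\kappa=L/\mu$. Then $\eta=0$ and $T=\Sigma$. ■

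For fixed $\nu$, the condition in (b) holds for all large $b$, since $\eta(K)\to0$. Eq.(1) gives $K\sim(e\ln4)\,b\,4^b$. So if singular data are allowed ($\mu=0$), the optimal error satisfies

$$\lim_{p\to\infty}\mathcal E_p\ \sim\ \frac{\beta^2L^2}{2c\,(e\ln4)^2}\cdot\frac1{b^2\,16^b}\qquad(b\to\infty).\tag{4}$$

The threshold also has a purely geometric form.

**Corollary 8** *Fix $\kappa>1$. The smallest set $\mathcal U\subset\mathbb R^p$ for which $\operatorname{cone}(\mathcal U)$ contains all positive definite matrices of condition number at most $\kappa$ has size $S(\kappa)^{p/2+o(p)}$.*

**Proof** If $4^b>S(\kappa)$, then $2^{bp}$ vectors suffice by Lemma 5. If $4^b<S(\kappa)$, choose $\kappa'\in(K(b),\kappa)$. The matrix $\kappa P+(I-P)$ $\kappa'$-separates the range of the projection $P$. By Lemma 3, for large $p$ the cone of any $2^{bp}$ vectors misses some such matrix. ■

**The header bound has the right order.** Suppose $\mu>0$ and fix $\delta\in(0,1)$. By the usual volume bound for nets, $O(p^2)$ bits can name a symmetric $\Sigma'$ with $\|\Sigma'-\Sigma\|\le\delta\mu$. Then $\Sigma'^{-1/2}\Sigma\Sigma'^{-1/2}$ has condition number at most $(1+\delta)/(1-\delta)$, which is below $K$ for small $\delta$. By Lemmas 5 and 6, the codebooks $\Sigma'^{1/2}\mathcal U$ give zero error at any fixed $b>0$ when $n/p^2\to\infty$.

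**Ordinary ridge regression already forces the zero-error threshold.** Suppose $L>K\mu$ and $p$ is large. The matrices $\hat\Sigma$ of a format form a finite union of closed cones. This union misses the matrix in the proof of (a), taken with $K<\kappa$ and $\kappa\mu<L$. It therefore misses a nearby $\Sigma$ with distinct eigenvalues in $(\mu,L)$. Build $X$ from this $\Sigma$, and perturb the labels within Assumptions 1 so that $q$ has a nonzero component along every eigenvector. If

$$(\hat\Sigma+\lambda I)^{-1}\hat q=(\Sigma+\lambda I)^{-1}q\quad\text{for all }\lambda\ge c,$$

then expanding in $1/\lambda$ gives $\hat\Sigma^k\hat q=\Sigma^kq$ for all $k\ge0$. These vectors span $\mathbb R^p$, so $\hat\Sigma=\Sigma$, which is impossible.

The files in Theorem 7 preserve moments, but their rows need not resemble the original examples. The next result spends the bits above the threshold on approximating those examples. Its proof is in the Appendix.

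**Theorem 9** *Fix $R>0$, and suppose that $\mu>0$ and $\kappa=L/\mu<K(b)$. There is a table format with the following property for large $p$ and all $n\ge p^4$. Every data set satisfying Assumptions 1 and $\|x_i\|\le R\sqrt p$ has a file with*

$$\hat\Sigma=\Sigma,\qquad\hat q=q,\qquad\|\hat X-X\|_F^2\le2S(\kappa)\,4^{-b}\,\|X\|_F^2.$$

### 4.2. Comparison with Scaled Rounding

The integer grid is limited by a gap in its directions near a coordinate axis. This planar obstruction is classical; see Kocan (1995) and Tropp (2015). We translate it into an error bound.

**Proposition 10** *Let $\mathcal U=\{-N,\dots,N\}^p$, where $N\ge1$, $2N+1\le2^b$ and $n>p\ge2$. For some data set satisfying Assumptions 1, every file over $\mathcal U$ has error at least $\frac12\beta^2\eta(\kappa_N)^2$, where $\kappa_N=(N+\sqrt{N^2+1})^2<4^b$.*

**Proof** No pair $(u_1,u_2)$ from the grid has slope strictly between $0$ and $1/N$. Put $\varphi=\frac12\arctan(1/N)$ and

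$$v=(\cos\varphi,\sin\varphi,0,\dots,0),\qquad v'=(-\sin\varphi,\cos\varphi,0,\dots,0).$$

Then $(v^Tu)^2\le\cot^2\varphi\,(v'^Tu)^2$ for all $u\in\mathcal U$, and $\cot^2\varphi=\kappa_N$. So no matrix in $\operatorname{cone}(\mathcal U)$ $\kappa_N$-separates the span of $v$. Continue as in the proof of Theorem 7(a). ■

For $\mu=0$, this bound exceeds Eq.(4) by a factor of at least $(1-o(1))(e\ln4)^2b^2\approx14b^2$ as $b\to\infty$. For zero error, the grid needs $b>\frac12\log_2\kappa$. It thus uses at least $\frac12\log_2(e\ln\kappa)-o(1)$ more bits per value than necessary as $\kappa\to\infty$.

Subsampling or reweighting the examples does not evade either lower bound at a given record length. Both operations keep $\hat\Sigma$ in the same cone.

## 5. Numerical Values

Table 1 evaluates the two zero-error bounds. These are values of the formulas, and we ran no experiments.

**Table 1:** Bits per value, including the sign, needed for zero error as $p\to\infty$.

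| condition number $\kappa$ | optimal threshold $\frac12\log_2S(\kappa)$ | integer grid |
|---|---|---|
| $10$ | 0.45 | more than 1.66 |
| $10^2$ | 1.53 | more than 3.32 |
| $10^4$ | 4.32 | more than 6.64 |
| $10^6$ | 7.35 | more than 9.96 |

## 6. Conclusions

Under the conditions of Theorem 7, Eq.(2) is the exact high-dimensional limit of the compression-induced error for least squares. Table lookup approaches it, and no header of $o(p^2)$ bits improves it.

The construction is an existence result. Its table is independent of the dimension but may be very large, and we make no running-time claim for the exact encoder. The stored vectors need not keep the sparsity of the data. The corresponding limits for sparse records and for logistic loss remain open.

## Appendix

**Proof of Lemma 2** By the optimality of $\hat w^*$ for the stored data,

$$g=(\Sigma-\hat\Sigma)\hat w^*-(q-\hat q)$$

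is a subgradient of $F=F(\cdot\,;X,Y)$ at $\hat w^*$. Strong convexity of $\psi$ gives

$$F(\hat w^*+v)\ge F(\hat w^*)+g^Tv+\tfrac12v^T(\Sigma+cI)v.$$

Minimizing over $v$ yields $F(\hat w^*)-F(w^*)\le\frac12\|(\Sigma+cI)^{-1/2}g\|^2$. This proves the upper bound when $\hat q=q$.

Both inequalities are equalities for $\psi(w)=\frac c2\|w-w_0\|^2$, and a suitable $w_0$ makes $\hat w^*$ any prescribed vector. The average of the errors for $\hat w^*=w$ and $\hat w^*=-w$ is at least $\frac12\|(\Sigma+cI)^{-1/2}(\Sigma-\hat\Sigma)w\|^2$. Maximize over $\|w\|\le\beta$. ■

**Proof of Lemma 3** Write $\Phi(t)=(t\kappa+1-t)/\kappa^t$, and let $\theta\in(0,1)$ maximize $\Phi$. Then $\Phi(\theta)=S(\kappa)>4^b$.

*One vector.* This step is the standard projection tail bound (Dasgupta and Gupta, 2003). Split a space of dimension $d=r+r'$ into a uniformly random $r$-dimensional subspace and its complement. Let $v,v'$ be the two projections of a fixed nonzero vector. The ratio $\|v\|^2/\|v'\|^2$ has the law of $Z/Z'$, for independent chi-square variables with $r$ and $r'$ degrees of freedom.

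Put $t=r/d$ and $\alpha=t\kappa+1-t$. The event $Z/r>\kappa Z'/r'$ is the event $(1-\alpha/\kappa)Z-(\alpha-1)Z'>0$. By Markov's inequality,

$$\Pr\Big[\frac{\|v\|^2}r>\kappa\frac{\|v'\|^2}{r'}\Big]\le\mathbb E\,e^{\frac12(1-\alpha/\kappa)Z-\frac12(\alpha-1)Z'}=\Big(\frac\alpha\kappa\Big)^{-r/2}\alpha^{-r'/2}=\Phi(t)^{-d/2}.\tag{5}$$

For the zero vector the probability is zero.

*A sequence of vectors.* Let $k=\lfloor\zeta p\rfloor$ for a small constant $\zeta>0$, and fix $u_1,\dots,u_k\in\mathcal U$. Start with $V_1=V$ and $V_1'=V^\perp$. At step $j$, let $v_j,v_j'$ be the projections of $u_j$ onto $V_j,V_j'$. The step *succeeds* if

$$\frac{\|v_j\|^2}{\dim V_j}>\kappa\frac{\|v_j'\|^2}{\dim V_j'}.$$

We stop at the first failure. After a success, set $V_{j+1}=V_j\cap v_j^\perp$ and $V_{j+1}'=V_j'\cap v_j'^\perp$.

The history $(v_i,v_i')_{i<j}$ determines $E_j=V_j\oplus V_j'$, which is its orthogonal complement. Conditional on this history, $V_j$ is uniformly distributed in $E_j$. Indeed, an orthogonal map that fixes the vectors of the history also fixes $u_1,\dots,u_{j-1}$, which lie in their span. Applying it to $V$ preserves the law of $V$ and the history, and rotates $V_j$ within $E_j$.

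In particular, both projections in a successful step are nonzero almost surely. There are finitely many sequences, so we discard all exceptions as one null event. Then

$$\dim V_j=\lfloor\theta p\rfloor-j+1,\qquad\dim E_j=p-2(j-1).$$

By Eq.(5) and the continuity of $\Phi$, we can choose $\zeta,\sigma>0$ so that, for large $p$, each step has conditional success probability at most $2^{-(b+\sigma)p}$. There are at most $2^{bpk}$ sequences. The probability that some sequence succeeds at all $k$ steps is therefore at most $2^{-\sigma pk}$.

*Separation gives such a sequence.* Suppose $G=\sum_u\rho_uuu^T$, with $\rho_u\ge0$, $\kappa$-separates $V$. After any $j-1$ successful steps, let $P_j,P_j'$ be the projections onto $V_j\subseteq V$ and $V_j'\subseteq V^\perp$. Then

$$\sum_u\rho_u\Big(\frac{\|P_ju\|^2}{\dim V_j}-\kappa\frac{\|P_j'u\|^2}{\dim V_j'}\Big)=\frac{\operatorname{tr}(P_jG)}{\dim V_j}-\kappa\frac{\operatorname{tr}(P_j'G)}{\dim V_j'}>0.$$

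So some choice of $u_j\in\mathcal U$ succeeds. By induction, some sequence succeeds at every step. The lemma follows with $\gamma=\sigma\zeta/2$. ■

**Proof of Lemma 4** We use two published facts.

- *Gaussian hypercontractivity* (Janson, 1997). A polynomial $Q$ of degree at most two in a Gaussian vector satisfies $\mathbb EQ^4\le81(\mathbb EQ^2)^2$.
- *The ε-net theorem* (Haussler and Welzl, 1987; Blumer et al., 1989). There is an absolute constant $A_0$ with the following property. Suppose a family has VC dimension at most $v$, and $kt\ge A_0(v\ln(2/t)+\ln(1/\delta))$ with $t,\delta\in(0,1)$. Then, with probability at least $1-\delta$, $k$ independent samples hit every set in the family of probability at least $t$.

Let $\Gamma_0=N(0,I_\ell)$ and $\Gamma=N(m,C)$, with $m,C$ as in the statement. Consider a polynomial $Q$ of degree at most two with $\mathbb E_\Gamma Q=0$ and $\mathbb E_\Gamma Q^2=1$. Hölder's inequality and hypercontractivity give $\mathbb E_\Gamma|Q|\ge1/9$. Hence $\mathbb E_\Gamma\max(Q,0)\ge1/18$, and Cauchy-Schwarz gives $\Gamma(Q>0)\ge1/324$.

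Under $\Gamma$, the variable $\ln(d\Gamma/d\Gamma_0)$ has mean $\operatorname{KL}(m,C)$ and variance

$$m^TCm+\tfrac12\|C-I\|_F^2=O(\ell).$$

For large $\ell$, it exceeds its mean by $\varepsilon\ell/2$ with probability at most $1/648$. With $k=\lfloor e^{\operatorname{KL}(m,C)+\varepsilon\ell}\rfloor$, a change of measure gives

$$\Gamma_0(Q>0)\ge\frac{e^{-\operatorname{KL}(m,C)-\varepsilon\ell/2}}{648}\ge\frac{e^{\varepsilon\ell/2}}{1296\,k}=:t_k.\tag{6}$$

Uniformly in $m$ and $C$, we have $\lfloor e^{\varepsilon\ell}\rfloor\le k\le M$ for some $M=e^{O(\ell)}$. Draw $g_1,\dots,g_M$ independently from $\Gamma_0$. The positivity sets of polynomials of degree at most two have VC dimension at most $v=\binom{\ell+2}2$, the dimension of this space of polynomials. The product $kt_k$ is exponential in $\ell$, whereas $v\ln(2/t_k)+\ln(2M)=O(\ell^3)$. Apply the ε-net theorem with $\delta=1/(2M)$, and take a union bound over $k$. This gives one table such that, for every $k$ in the range, its first $k$ entries hit every positivity set of $\Gamma_0$-measure at least $t_k$.

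Suppose now that $(m,C+mm^T)$ is outside the convex hull of the points $(g_i,g_ig_i^T)$, $i\le k$. Strict separation gives a polynomial $Q$ of degree at most two with $\mathbb E_\Gamma Q=0$ and $Q(g_i)<0$ for all $i\le k$. After normalization, $Q$ satisfies Eq.(6). So one of these entries has $Q(g_i)>0$, a contradiction. ■

**Proof of Lemma 5** Choose $0<\varepsilon\le1/(4\Lambda)$ small in terms of $b-b'$ and $\Lambda$. Take a table from Lemma 4 with parameters $2\Lambda$ and $\varepsilon$. Since $\ln M=O(\ell)$, the flag and the fixed-length field take $O(\ln\ell)$ bits. We choose $\ell$ so that this is at most $\varepsilon\ell$.

Dummy coordinates receive mean zero and identity covariance. They preserve the hypotheses and add $O(1)$ to the length bounds below, so we assume that $\ell$ divides $p$.

We analyze Algorithm 1 on all inputs $(m',C')$ with $\|m'-m\|\le\varepsilon$ and $\|C'-C\|\le2\varepsilon$. For these inputs,

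$$\operatorname{KL}(m',C')\le b'p\ln2+O(\Lambda\varepsilon p),\tag{7}$$

with an absolute implied constant. The spectrum of $C'$ lies in $[1/(2\Lambda),2\Lambda]$. The same holds for each Schur complement $D_j$, so Lemma 4 applies at every step and $\|A\|\le2\Lambda$.

*Moments.* Given the past, $\xi_j$ has mean zero and covariance $D_j$. Also $\|\xi_j\|=O(1)$, because the table is finite and $\|a_j-t_j\|\le4\sqrt\ell$. Since $u=m'+A\xi$, the output has mean $m'$ and covariance $C'$.

*Length.* If $t_j\ne0$, writing it takes at most $\sqrt\ell\|a_j\|+\frac52\ell$ bits. Subtracting it from $a_j$ reduces $\operatorname{KL}(a_j,D_j)$ by at least $\frac12(\|a_j\|^2-\ell/4)$. This is the larger quantity when $\|a_j\|^2>16\ell$. So in both cases block $j$ takes at most $(\operatorname{KL}(a_j,D_j)+2\varepsilon\ell)/\ln2$ bits.

Let $a$ be the concatenation of the $a_j$. We have $\det D=\det C'$ and

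$$\mathbb E\|a\|^2+\operatorname{tr}D=\mathbb E\|u\|^2=\|m'\|^2+\operatorname{tr}C'.$$

Summing over the blocks gives

$$\text{length}\cdot\ln2\le\operatorname{KL}(m',C')+\tfrac12\big(\|a\|^2-\mathbb E\|a\|^2\big)+2\varepsilon p.$$

Let $\Omega$ be the event $\|a\|^2\le\mathbb E\|a\|^2+\varepsilon p$. By Eq.(7) and the choice of $\varepsilon$, on $\Omega$ the record has at most $bp$ bits. On $\Omega$ we also have $\|u\|\le\|a\|+\|\xi\|\le R_0\sqrt p$ for a constant $R_0$.

*The event $\Omega$ is likely.* Put $H=(A-I)^T(A-I)$ and $f=(A-I)^Tm'$. Then $\|H\|=O(1)$ and $\|f\|^2=O(p)$. Since $a=m'+(A-I)\xi$, the variable $\|a\|^2-\mathbb E\|a\|^2$ is the sum of the martingale differences

$$\Delta_j=\xi_j^TH_{jj}\xi_j-\operatorname{tr}(H_{jj}D_j)+2\xi_j^T\Big(f_j+\sum_{i<j}H_{ji}\xi_i\Big).$$

The $\xi_i$ are bounded and uncorrelated, so

$$\sum_j\mathbb E\Delta_j^2=O\big(p+\|f\|^2+\|H\|_F^2\big)=O(p).$$

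Chebyshev's inequality gives $\Pr(\Omega^c)=O(1/p)$.

For a unit vector $v$, the variable $v^TA\xi$ is a martingale sum whose squared increment bounds add up to $O(1)$. Azuma's inequality gives $\mathbb E(v^T(u-m))^4=O(1)$. By Cauchy-Schwarz, conditioning on $\Omega$ changes the first two moments of $v^T(u-m)$ by $O(p^{-1/2})$, uniformly in $v$.

*Exactness.* Give pairs of a vector and a symmetric matrix the norm $\|(z,Z)\|=\max(\|z\|,\|Z\|)$, and let

$$\mathcal M=\operatorname{conv}\big\{(u-m,(u-m)(u-m)^T):u\in\mathcal U,\ \|u\|\le R_0\sqrt p\big\}.$$

Take any $(z,Z)$ within distance $\varepsilon$ of $(0,C)$. Apply the preceding analysis with $m'=m+z$ and $C'=Z-zz^T$. It shows that $(z,Z)$ is within $O(p^{-1/2})$ of $\mathcal M$, and hence within $\varepsilon/2$ for large $p$.

If $(0,C)\notin\mathcal M$, there is a linear functional $\phi$ of norm one with $\phi\le\phi(0,C)$ on $\mathcal M$. Some point within distance $\varepsilon$ of $(0,C)$ has $\phi$-value $\phi(0,C)+\varepsilon$. Its distance from $\mathcal M$ is at least $\varepsilon$, a contradiction. Thus $(0,C)\in\mathcal M$, which is the first assertion.

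*The cone.* Let $T$ have condition number at most $\kappa$, and rescale it so that its eigenvalues lie in $[1,\kappa]$. Write them as $\theta_j\kappa+1-\theta_j\ge\kappa^{\theta_j}$ with $\theta_j\in[0,1]$. Averaging the $\theta_j$ gives the inequality of Specht (1960),

$$\operatorname{tr}T/p\le S(\kappa)(\det T)^{1/p}.\tag{8}$$

The first assertion therefore applies to $m=0$ and $C=pT/\operatorname{tr}T$. ■

**Proof of Lemma 6** By Carathéodory's theorem for cones, $G=\sum_{k=1}^J\rho_ku_ku_k^T$ with $\rho_k>0$, $u_k\in\mathcal U$ and $J\le p(p+1)/2$. Put $w=G^{-1}z$ and $t_k=\rho_k(u_k^Tw)^2$. Then $\sum_kt_k=z^TG^{-1}z$.

Form disjoint groups $I_1,\dots,I_J$ by adding unused rows to $I_k$ until $\sum_{i\in I_k}y_i^2>\max(t_k,1)$. Group $k$ uses at most $t_k+2$ of the total $\sum_iy_i^2$, so all groups can be completed. Each has at least two rows.

We have $(\rho_ku_k^Tw)^2=\rho_kt_k\le\rho_k\sum_{i\in I_k}y_i^2$. A sphere in dimension at least two is connected, so there are scales with

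$$\sum_{i\in I_k}s_i^2=\rho_k,\qquad\sum_{i\in I_k}s_iy_i=\rho_ku_k^Tw.$$

Store $s_iu_k$ in each row $i\in I_k$, and give the unused rows scale zero. Then $\sum_i\hat x_i\hat x_i^T=G$ and $\sum_iy_i\hat x_i=Gw=z$. ■

**Proof of Theorem 9** We shrink the examples, restore almost all of the lost covariance by rounding, and correct the remainder exactly on a few rows. Put $s=S(\kappa)4^{-b}<1$, and choose $\rho\in(0,1)$ with $1-\rho<s<1-\rho^2$.

*Shrinking.* Let $e_i=x_i-y_iq/\tau$ and $\Sigma_0=\Sigma-qq^T/\tau$. Then $\sum_iy_ie_i=0$ and $\sum_ie_ie_i^T=n\Sigma_0$. Assumptions 1 give

$$\nu\Sigma\preceq\Sigma_0\preceq\Sigma,\qquad\det\Sigma_0=(1-q^T\Sigma^{-1}q/\tau)\det\Sigma\ge\nu\det\Sigma.$$

Put $m_i=x_i-(1-\rho)e_i$. Since $\|q\|/\tau\le\sqrt{L/\nu}$, we have $\|m_i\|=O(\sqrt p)$. Also

$$\frac1n\sum_iy_im_i=q,\qquad\frac1n\sum_im_im_i^T=\Sigma-(1-\rho^2)\Sigma_0.$$

*Rounding.* For a small constant $\delta>0$, put

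$$C=(1-\rho^2)\Sigma_0-\delta I,\qquad W=\frac1n\sum_i\|m_i\|^2,\qquad t_i=\frac{\|m_i\|}{\sqrt W},\qquad\sigma^2=\frac{W+\operatorname{tr}C}p=\frac{\operatorname{tr}\Sigma}p-\delta.$$

We have $W\ge\rho^2\mu p$, so $t_i=O(1)$, and $\sum_it_i^2=n$. The spectrum of $C/\sigma^2$ lies in $[1/\Lambda,\Lambda]$ for a constant $\Lambda\ge2$. By Eq.(8),

$$\frac{\sigma^2}{(\det C)^{1/p}}\le\frac{S(\kappa)(1+O(\delta))}{(1-\rho^2)\,\nu^{1/p}}\le4^{b'}$$

for a fixed $b'\in(0,b)$, provided that $\delta$ is small and $p$ is large.

For $m_i\ne0$, apply Lemma 5 to the mean $m_i/(t_i\sigma)$ and the covariance $C/\sigma^2$, and use the scale $t_i\sigma$. For $m_i=0$, use scale zero. We obtain independent stored vectors $\tilde x_i$ of norm $O(\sqrt p)$, with means $m_i$ and covariances $t_i^2C$. Thus

$$\mathbb E\sum_i\tilde x_i\tilde x_i^T=n(\Sigma-\delta I),\qquad\mathbb E\sum_iy_i\tilde x_i=nq,$$

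$$\mathbb E\sum_i\|\tilde x_i-x_i\|^2=n\big((1-\rho)^2\operatorname{tr}\Sigma_0+\operatorname{tr}C\big)\le2(1-\rho)\,n\operatorname{tr}\Sigma.$$

By Chebyshev's inequality, there is an outcome in which these three sums are within $O(p\sqrt n)$, $O(\sqrt{np})$ and $O(p\sqrt n)$ of their means. The first distance is in Frobenius norm. Fix such an outcome.

*Correction.* Let $\mathcal I$ consist of the $\lceil2p^2/\nu\rceil$ rows with the largest $|y_i|$. Since $\tau\ge\nu$, we have $\sum_{i\in\mathcal I}y_i^2\ge2p^2$. Keep $\hat x_i=\tilde x_i$ outside $\mathcal I$, and put

$$G=n\Sigma-\sum_{i\notin\mathcal I}\tilde x_i\tilde x_i^T,\qquad z=nq-\sum_{i\notin\mathcal I}y_i\tilde x_i.$$

Since $n\ge p^4$,

$$\|G-\delta nI\|=O(p\sqrt n+p^3)=o(n),\qquad\|z\|=O(\sqrt{np}+p^{5/2})=O(\sqrt{np}).$$

So $G$ is positive definite with condition number tending to one, and $G\in\operatorname{cone}(\mathcal U)$ by Lemma 5. Also $z^TG^{-1}z=O(p)$. For large $p$, Lemma 6 fills the rows of $\mathcal I$ so that $\hat\Sigma=\Sigma$ and $\hat q=q$.

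These rows contribute at most $2\operatorname{tr}G+2\sum_{i\in\mathcal I}\|x_i\|^2=(2\delta+o(1))np$ to the squared error. Since $\|X\|_F^2=n\operatorname{tr}\Sigma\ge\mu np$,

$$\frac{\|\hat X-X\|_F^2}{\|X\|_F^2}\le2(1-\rho)+\frac{2\delta}\mu+o(1)\le2s$$

for small $\delta$ and large $p$. ■
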